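# Limits of Change Point Detection and Localization in Deep Quantile Regression When the Noise Law Also Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies how small a break in a deep compositional conditional quantile function can be detected, and how accurately it can be dated, when the rest of the distribution may change with it. The setting is a single interior break in a geometrically β-mixing series, with covariate and noise densities bounded above and, where relevant, below. No moments are assumed.

Let $T^{-1/(2+p)}$ be the estimation rate of the class, and let $s\in[p/2,p]$ be a second explicit exponent of its architecture. For sufficiently wide classes with sufficiently many covariates, the smallest detectable $L_2$ jump is $T^{-1/\max(2+s,\,1+p)}$. Above this threshold, the minimax error in dating a small jump of size $\kappa$ is $\kappa^{-2}+\kappa^{-4-p}/T$. Both statements hold up to logarithmic factors.

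The term $1+p$ disappears if the noise and covariate laws stay fixed. Smoothness of the noise densities lowers it, but no amount of smoothness brings the dimension-free exponent below $p$. For an intermediate range of noise smoothness, the upper and lower bounds obtained here do not match.

**Keywords:** Change Point, Deep Quantile Regression, Compositional Function, Detection Boundary, Minimax Localization

## 1. Introduction

Since the work of Page [1], change point analysis has asked whether a series has changed, and when. Quantile regression [2] allows these questions to be asked about any part of a conditional distribution, even when the noise has no moments.

Deep networks make this possible with many covariates. A composition of low-dimensional smooth functions can be estimated at a rate $T^{-1/(2+p)}$ whose exponent does not involve the ambient dimension [3] [4]. Related results hold for conditional quantiles [5] [6].

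Kinyita, Waititu and Ngunyi [7] join these subjects. They fit a quantile network on each side of a candidate break and state a bounded dating error for a fixed jump in an identifiable parameter. In their examples, volatility changes together with the quantile. Mohr and Selk [8] obtain a bounded error for a fixed change in a nonparametric mean. Upper bounds for neural and other flexible learners are given in [9] [10]. These results do not determine which quantile breaks can be found at all.

This article addresses that question. If the conditional densities are $\gamma$-Hölder in the response, with $\gamma=0$ meaning merely bounded, then $\kappa^{-\alpha}$ observations suffice, up to logarithms, to detect a jump of size $\kappa$, where

$$\alpha=\max\{2+s,\ p,\ \alpha_\gamma\},\qquad \alpha_\gamma=2+\frac p2+\frac{p-2}{2+2\gamma}.\tag{1}$$

The term $2+s$ is the cost of searching the class and is present even with Gaussian noise. The main contribution concerns the other two terms and the dating error. A change in the noise can use unlearned detail of the *pre-change* quantile function to conceal the jump. For large enough classes, the exponent (1) is sharp when $\gamma<2/(p+4)$ or $\alpha=2+s$. When $\alpha=p$, it is sharp in the limit of large width and dimension.

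For example, sums of many Lipschitz functions of six linear projections have $p=6$ and $s=3$. Their dimension-free sample sizes are as follows.

| Task | Sample size |
|---|---|
| Detect the jump; noise and covariate laws fixed | $\kappa^{-5}$ |
| Detect it; these laws may change, Lipschitz noise densities | $\kappa^{-6}$ |
| Detect it; these laws may change, bounded noise densities | $\kappa^{-7}$ |
| Estimate the function to accuracy $\kappa$ | $\kappa^{-8}$ |

The closest earlier theory is Ingster's [11], which gives the exponent $2+p/2$ for a classical smoothness ball. The term $\kappa^{-4-p}/T$ is the change point counterpart of the sample-size trade-off in likelihood-free testing [12] [13]. The upper bound borrows testing over a family of linear spaces [14], approximation by such families [15], and the median of means [16]. The lower bounds use sign mixtures [11] and second moments of rank-one tensors [17]. They also use the idea that rough nuisance functions are hidden when few design points share a cell [18] [19]. No result of [7] is used.

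Section 2 gives the model, the estimator and its asymptotic properties. Section 3 proves the lower bounds, and Section 4 concludes.

## 2. Methodology

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2([0,1]^d)$, and $\Pi_W$ is orthogonal projection on $W$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on fixed model parameters.

### 2.1. Deep Compositional Functions

**Definition 2.1.** Fix a dimension $d$, width $w$, depth $L$, arities $t_j\ge1$, smoothness indices $\beta_j>0$ and a radius $K$. The class $\mathcal F$ consists of the functions $f=a^\top u_L$ on $[0,1]^d$ computed by

$$u_0=x,\qquad z_{jr}=A_{jr}u_{j-1}\in\mathbb R^{t_j},\qquad u_{jr}=g_{jr}(z_{jr}),\qquad j\le L,\ r\le w.$$

The entries of $a$ and $A_{jr}$ lie in $[-K,K]$. Each node $g_{jr}$ has $\beta_j$-Hölder norm at most $K$ on $\mathbb R^{t_j}$. This norm includes the supremum norm, and 1-Hölder means Lipschitz.

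This is the composition model of [4] with linear maps between layers. Put $p_0=0$ and

$$p_j=\max\Big\{p_{j-1},\frac{p_{j-1}\vee t_j}{\beta_j}\Big\},\qquad p=p_L,\qquad s=\max_{j\le L}\frac{p_{j-1}+(p_{j-1}\vee t_j)}{2\beta_j}.\tag{2}$$

Induction gives $p/2\le s\le p$ and

$$p_j=\max_{i\le j}\frac{t_i}{\beta_i\prod_{i<k\le j}(\beta_k\wedge1)}.\tag{3}$$

Thus $p$ is the estimation exponent of [4].

### 2.2. The Change-Point Model

Fix $\tau\in(0,1)$, $\epsilon\in(0,1/2)$, $\gamma\ge0$ and $\Lambda\ge1$. The observation $(X_i,Y_i)$ has law $P_1$ for $i\le T^*$ and law $P_2$ for $T^*<i\le T$, where $\epsilon T\le T^*\le(1-\epsilon)T$.

**Assumption 1.** The conditional $\tau$-quantile function $f_k$ of $P_k$ belongs to $\mathcal F$.

**Assumption 2.** Under $P_k$, the covariate has a density $\pi_k$ on $[0,1]^d$ with values in $[1/\Lambda,\Lambda]$. The conditional density $q_k(y|x)$ is at most $\Lambda$, and is at least $1/\Lambda$ when $|y-f_k(x)|\le1/\Lambda$. If $\gamma>0$, then $q_k(\cdot|x)$ has $\gamma$-Hölder norm at most $\Lambda$.

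**Assumption 3.** The β-mixing coefficient of the observations at lag $m$ is at most $\Lambda e^{-m/\Lambda}$.

Write $F_k(y|x)$ for the conditional distribution function and $\Delta=f_2-f_1$. Within this model, $H_0$ states that $P_1=P_2$, and $H_1(\kappa)$ states that $\|\Delta\|\ge\kappa$. A break is a *pure shift* if $\pi_1=\pi_2$ and the conditional law of $Y-f_k(X)$ given $X$ is the same in both regimes.

### 2.3. The Estimator

In this section all networks have width $2w$, so that $\Delta$ is also a network.

**Smoothing.** All node inputs lie in a fixed cube. After multiplication by a smooth cut-off and periodic extension, the nodes may be taken periodic, with a common period and Hölder norms at most $C$.

Let $\chi$ be an even Schwartz function whose Fourier transform is 1 near zero and vanishes outside $[-1,1]$. Put $\chi_h=h^{-1}\chi(\cdot/h)$. For a node $g$ in layer $j$, let $g^l$ be its convolution with $\chi_h$ in each coordinate, with $h=2^{-l/t_j}$. Then $g^l$ lies in the space $\mathcal T_{jl}$ of trigonometric polynomials with frequencies at most $2^{l/t_j}$, and $\dim\mathcal T_{jl}\lesssim2^l$.

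**Tangent spaces.** For a network $\theta$ with smooth nodes and output $f_\theta$, let $B_{jr}(x)$ be the derivative of the output with respect to the value $u_{jr}$. Define

$$V_m(\theta)=\Big\{\sum_{j,r}B_{jr}\cdot e_{jr}(z_{jr}):\ e_{jr}\in\mathcal T_{jm}\Big\},\qquad\dim V_m(\theta)\lesssim2^m.$$

For $2^l\le T$, consider networks with weights in $[-K,K]$ and nodes in $\mathcal T_{jl}$ bounded by $T$. They have $O(2^l)$ parameters, and $(f_\theta,B_{jr},z_{jr})$ is $T^C$-Lipschitz in those parameters. Fix a net $\mathcal N_l$ that approximates these functions uniformly within $T^{-3}$, with $\log|\mathcal N_l|\lesssim2^l\log T$.

Take any $M\le M'\le2M$ with $2^M\le T$, and any $\theta_m\in\mathcal N_{2M-m}$ for $M\le m\le M'$. Form the mutually orthogonal spaces

$$W_m=\Big(\sum_{m'\ge m}V_{m'}(\theta_{m'})\Big)\ominus\Big(\sum_{m'>m}V_{m'}(\theta_{m'})\Big).\tag{4}$$

Then $\dim W_m\lesssim2^m$. Let $\mathcal W_l$ contain all such spaces with $2M-m\le l$. They depend only on nets of level at most $l$, so $\log|\mathcal W_l|\lesssim2^l\log T$.

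**Scores.** Let $\varphi_*(x,y)=\tau-1\{y\le0\}$. For functions $f',f''$ and $h>0$, define the band score

$$\varphi(x,y)=\int_{f'(x)}^{f''(x)}\chi_h(y-u)\,du.\tag{5}$$

For $h=0$, use $1\{y\le f''(x)\}-1\{y\le f'(x)\}$. Put $\nu=\sup_x\int\varphi^2dy$.

The family $\Phi_l$ consists of $\varphi_*$ and the nonzero normalized scores $\varphi/\sqrt\nu$. Here $f',f''$ range over zero and the outputs of $\mathcal N_0,\dots,\mathcal N_l$, and $h$ is zero or a power of two in $[1/T,1]$. Each member has conditional second moment at most $\Lambda$. Set

$$\mathcal C_l=\mathcal W_l\times\Phi_l,\qquad J_l=\lceil8\log(T|\mathcal C_l|)\rceil\lesssim2^l\log T.$$

**Procedure.** Keep every $L_T$-th observation, where $L_T=\lceil\log^2T\rceil$. Relabel these observations $1,\dots,N$, and let $n=\lfloor\epsilon N/4\rfloor$. For each $l$ with $J_l\le n$ and each $(W,\varphi)\in\mathcal C_l$, put

$$U_i(v)=v(X_i)\varphi(X_i,Y_i),\qquad D_i(v)=U_{N+1-i}(v)-U_i(v).$$

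1. With $e$ ranging over an orthonormal basis of $W$, compute $\hat g=\sum_e\big(n^{-1}\sum_{i\le n}D_i(e)\big)e$. Let $v=\hat g/\|\hat g\|$, with $0/0=0$.
2. Form $J_l$ disjoint groups of size $\lfloor n/J_l\rfloor$ from $D_{n+1}(v),\dots,D_{2n}(v)$. Take the median of the group means and subtract $r_l=4\Lambda\sqrt{J_l/n}$.
3. Let $\hat\Gamma$ be the largest result, and select a candidate attaining it. Reject $H_0$ if $\hat\Gamma>0$.
4. For the selected candidate, let $\bar U$ be the mean of $U_i(v)$ over $2n<i\le N-2n$. Let $\hat N$ minimize $\sum_{2n<i\le k}(U_i(v)-\bar U)$ over $k$ in this range. Set $\hat T=L_T\hat N$.

The procedure does not use $\beta_j$, $\gamma$ or $\kappa$. It is an exhaustive search, and no claim of computational efficiency is made.

### 2.4. Asymptotic Properties of the Estimator

#### 2.4.1. Two Lemmas

The first lemma shows that detail of dimension $2^m$ can be linearized around a network with only $O(2^{2M-m})$ parameters.

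**Lemma 1.** *Let $f$ be a network as in Definition 2.1, of width $2w$.*

*(i) If $2^l\le T$, some $\theta\in\mathcal N_l$ satisfies $\|f-f_\theta\|_\infty\lesssim2^{-l/p}+T^{-3}$.*

*(ii) If $2\le2^M\le T$ and $M'=\lfloor pM/s\rfloor$, some system (4) satisfies*

$$\operatorname{dist}\Big(f,\bigoplus_mW_m\Big)\lesssim M(2^{-M/s}+T^{-1}).$$

*Proof.* Suppress the node index. Let $\theta^l$ be the network with nodes $g^l$, and write $z_j^l,u_j^l$ for its inputs and outputs. Put $e^m=g^m-g^{m-1}$.

In a layer with parameters $(t,\beta)$, the functions $g^l$ have bounded $\beta$-Hölder norms. Taylor's formula and Bernstein's inequality for trigonometric polynomials give

$$\|g-g^l\|_\infty\lesssim2^{-l\beta/t},\qquad\|e^m\|_\infty\lesssim2^{-m\beta/t},\qquad\|\nabla e^m\|_\infty\lesssim2^{m(1-\beta)/t}.$$

If $\beta>1$, also $\|\nabla(g-g^l)\|_\infty\lesssim2^{-l(\beta-1)/t}$. Induction over layers yields $|u_j-u_j^l|\lesssim2^{-l/p_j}$, which proves (i).

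For $M<m\le M'$, write $l=2M-m$. Define $y_0^m=0$ and

$$y_j^m=e_j^m(z_j^l)+1\{\beta_j>1\}\,\nabla g_j^l(z_j^l)A_jy_{j-1}^m.$$

Then $|y_j^m|\lesssim2^{-m/p_j}$. We show by induction that

$$\Big|u_j-u_j^M-\sum_my_j^m\Big|\lesssim M2^{-M/s}.\tag{6}$$

Since $2^{-M'/p}\lesssim2^{-M/s}$,

$$u_j=g^M(z_j)+\sum_me^m(z_j)+O(2^{-M/s}).$$

This proves (6) for $j=1$, because $z_1^l=z_1$. Now let $j\ge2$, and write $P=p_{j-1}$, $t=t_j$, $\beta=\beta_j$. By (2),

$$P\le2s,\qquad 2s\beta\ge P+(P\vee t).$$

Using $\min(1,x)\le x^{P/(2s)}$,

$$|e^m(z_j)-e^m(z_j^l)|\lesssim2^{-m\beta/t}\min(1,2^{m/t-l/P})\le2^{-(m+l)/(2s)}=2^{-M/s}.$$

Expand $g^M(z_j)$ around $z_j^M$, to order zero if $\beta\le1$ and to order one otherwise. The remainder is $O(2^{-M(\beta\wedge2)/P})=O(2^{-M/s})$. This settles the case $\beta\le1$.

If $\beta>1$, insert the induction hypothesis in the linear term. It remains to replace $\nabla g^M(z_j^M)$ by $\nabla g^l(z_j^l)$ in front of $A_jy_{j-1}^m$. The two gradients differ by $O(2^{-l\vartheta})$, where

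$$\vartheta=\min\Big\{\frac{\beta-1}{P\vee t},\frac1P\Big\}\ge\frac1s-\frac1P.$$

The inequality follows from $P\le2s$ and

$$\frac{\beta-1}{P\vee t}\ge\frac1{2s}-\frac{1-P/(2s)}{P\vee t}\ge\frac1s-\frac1P.$$

Each replacement therefore costs $O(2^{-l/s-(m-l)/P})=O(2^{-M/s})$. This proves (6).

The function $a^\top y_L^m$ belongs to $V_m(\theta^{2M-m})$. Its direction is $e^m$, set to zero in the layers preceding the last layer with $\beta_j\le1$, if there is one. Also $f_{\theta^M}\in V_M(\theta^M)$, with direction given by the last-layer nodes. These directions are bounded and $O(T^2)$-Lipschitz, and the coefficients $B_{jr}$ multiplying them are bounded. Passing to the nets changes each term by $O(1/T)$, which proves (ii). ∎

For a score $\varphi$, define

$$g_\varphi(x)=\int\varphi(x,y)\big[\pi_2(x)q_2(y|x)-\pi_1(x)q_1(y|x)\big]\,dy.$$

**Lemma 2.** *Suppose $\|\Delta\|=\kappa\ge T^{-1/\alpha}\log^3T$ and $T$ is large. There is a candidate $(W,\varphi)\in\mathcal C_l$ for which $a=\|\Pi_Wg_\varphi\|$, $D=\dim W$ and $J=J_l$ satisfy*

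$$a^2\gtrsim\frac{\kappa^2}{\log^3T},\qquad D\lesssim\Big(\frac{\log T}{\kappa}\Big)^p,\qquad\frac{J+\sqrt{DJ}}{na^2}\lesssim(\log T)^{4-2\alpha}.\tag{7}$$

*For a pure shift, the same holds with $2+s$ in place of $\alpha$.*

*Proof.* Put

$$G(x,u)=\pi_2(x)[\tau-F_2(u|x)]-\pi_1(x)[\tau-F_1(u|x)].$$

This function is uniformly Lipschitz in $u$. Since $\Delta$ is bounded, Assumption 2 gives

$$G(x,f_1(x))=\pi_2(x)\int_{f_1(x)}^{f_2(x)}q_2(y|x)\,dy=\varpi(x)\Delta(x),\qquad c\le\varpi\le C.\tag{8}$$

Let $\delta=c_0\kappa/\log T$, with $c_0$ small. Let $M$ be the least integer with $2^{-M/s}\le\delta$. Put $b_l=2^{-l/p}$, and let $I$ be the largest integer with $b_I\ge\delta$. Both $2^M$ and $2^I$ are at most $T$.

Lemma 1(i) gives net outputs $f^{(l)}$ within $Cb_l$ of $f_1$, for $0\le l\le I$. Put $f^{(-1)}=0$. Let $\varphi_l$ be the score (5) between $f^{(l-1)}$ and $f^{(l)}$. Its bandwidth is zero if $b_l\ge\delta^{1/(1+\gamma)}$. Otherwise it is the largest power of two not exceeding $(\delta/b_l)^{1/\gamma}$.

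Smoothing changes $g_{\varphi_l}$ by $O(b_lh^\gamma)=O(\delta)$. By Young's inequality, the normalizing constant satisfies

$$\nu_l\lesssim\begin{cases}b_l,&b_l\ge\delta^{1/(1+\gamma)},\\ b_l^2(b_l/\delta)^{1/\gamma},&\text{otherwise.}\end{cases}\tag{9}$$

Telescoping and (8) give, uniformly in $x$,

$$\tilde g:=g_{\varphi_*}-\sum_{l=0}^Ig_{\varphi_l}=\varpi\Delta+O(c_0\kappa).$$

Lemma 1(ii) gives a system (4) within $O(c_0\kappa)$ of $\Delta$. For small $c_0$, the inner product of $\tilde g$ with the projection of $\Delta$ on $\bigoplus_mW_m$ is at least $c\kappa^2$. The projection of $\tilde g$ on that space therefore has norm at least $c\kappa$.

There are $O(\log T)$ orthogonal spaces and $O(\log T)$ scores. Hence some $W_m$ and some normalized score satisfy

$$a^2\gtrsim\kappa^2/(\nu_l\log^3T).$$

If that score is $\varphi_*$, read $l=0$ and $\nu_l=1$. Since $\nu_l\lesssim1$ and $2^m\lesssim\delta^{-p}$, the first two claims follow.

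This candidate has level $\max(2M-m,l)$, so

$$J+\sqrt{DJ}\lesssim\big[\delta^{-s}+(\delta b_l)^{-p/2}\big]\log T.$$

By (9), $\nu_l(\delta b_l)^{-p/2}$ is bounded by a piecewise power of $b_l\in[\delta,1]$. Its values at $1$, $\delta^{1/(1+\gamma)}$ and, if $\gamma>0$, $\delta$ are of order

$$\delta^{-p/2},\qquad\delta^{2-\alpha_\gamma},\qquad\delta^{2-p}.$$

Thus $\nu_l(J+\sqrt{DJ})\lesssim\delta^{2-\alpha}\log T$. Since $n\asymp T/\log^2T$, the last ratio in (7) is $O\big((\log T)^{4+\alpha}/(T\kappa^\alpha)\big)$, as required.

For a pure shift, $G(x,u)$ has the form (8) whenever $|u-f_1(x)|\le1/(2\Lambda)$. Take $I$ to be a large constant and all bandwidths zero. Then $b_l\asymp1$, and the same argument applies with exponent $2+s$. ∎

#### 2.4.2. Consistency and Rate of Convergence

Define

$$R(T,\kappa)=\kappa^{-2}+\kappa^{-4-p}/T.$$

**Theorem 1 (Detection and Localization).** *Under Assumptions 1–3, the rejection probability tends to zero uniformly over $H_0$. If $\kappa\ge T^{-1/\alpha}\log^3T$, then with probability tending to one, uniformly over $H_1(\kappa)$, the test rejects and*

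$$|\hat T-T^*|\le(\log T)^{p+11}R(T,\kappa).$$

*For pure shifts, $\alpha$ may be replaced by $2+s$.*

*Proof.* By Berbee's coupling [20], the retained observations are within $N\Lambda e^{-L_T/\Lambda}=o(1)$ in total variation of independent observations with the same marginals. We may assume they are independent. For fixed $v$ and $i\le2n$,

$$ED_i(v)=\langle g_\varphi,v\rangle,\qquad\operatorname{Var}D_i(v)\le2\Lambda^2\|v\|^2.$$

Condition on Step 1. By Chebyshev's inequality, each group mean errs by more than $r_l$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J_l/8}$. With probability $1-O(\log T/T)$, every median is therefore within its $r_l$ of $\langle g_\varphi,v\rangle$. Under $H_0$ every $g_\varphi$ vanishes, so the test accepts on this event.

Under the alternative we may take $\kappa=\|\Delta\|$, since $R$ decreases in $\kappa$. Consider the candidate of Lemma 2. It has $J\le n$ for large $T$, because $a\lesssim1$ and $\alpha>2$.

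The variable $\langle\hat g,g_\varphi\rangle$ has mean $a^2$ and variance at most $2\Lambda^2a^2/n$. Also $E\|\hat g\|^2\le a^2+2\Lambda^2D/n$. Put $\lambda_T=\log\log T$. With probability tending to one,

$$\langle g_\varphi,v\rangle\ge\Gamma_0:=\frac{a^2}{2\sqrt{\lambda_T(a^2+2\Lambda^2D/n)}}.$$

By (7), $r_l/\Gamma_0\to0$. Hence $\hat\Gamma\ge\Gamma_0/2$ and the test rejects. The selected candidate has true mean jump $\Gamma\ge\hat\Gamma\ge\Gamma_0/2$.

Now condition on Steps 1–3. The variables used in Step 4 are independent, with variance at most $\Lambda^2$. Their mean rises by $\Gamma$ after $N^*=\lfloor T^*/L_T\rfloor$, and at least $\epsilon N/3$ of them lie on each side. Except with probability $O(1/(N\Gamma^2))$, $\bar U$ lies between the two means and at least $\epsilon\Gamma/6$ from each.

In that case, $|\hat N-N^*|\ge k_0$ requires a centred partial sum starting at the break, of some length $k\ge k_0$, to have absolute value at least $k\epsilon\Gamma/6$. For such sums $S_k$, the Hájek–Rényi inequality [21] gives

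$$P\Big(\max_{k\ge k_0}|S_k|/k\ge x\Big)\le\frac{2\Lambda^2}{k_0x^2}.$$

Thus $P(|\hat N-N^*|\ge k_0)\lesssim1/(k_0\Gamma^2)$. Take $k_0=\lceil\lambda_T/\Gamma_0^2\rceil$. By (7), with probability tending to one,

$$|\hat T-T^*|\lesssim L_T\lambda_T^2\Big(\frac1{a^2}+\frac D{na^4}\Big)\lesssim\lambda_T^2(\log T)^{p+10}R(T,\kappa).\qquad∎$$

## 3. Lower Bounds

**Theorem 2 (Optimality).** *Fix $\eta\in(0,1]$. Suppose that $d,w,K,\Lambda$ exceed a constant depending only on $(t_j,\beta_j)_{j\le L}$, $\gamma$, $\tau$ and $\eta$. There is $c>0$ such that the following hold for $\kappa\le c$ and $T\ge1/c$, even for independent observations with uniform covariates.*

*(i) Suppose that one of these conditions holds:*

- *(a) $T\kappa^{2+s}\le c$;*
- *(b) $T\kappa^{\alpha_\gamma}\le c$ and $T\kappa^{(2+p)/(1+\gamma)-\eta}\le1$;*
- *(c) $T\kappa^{p-\eta}\le1$.*

*Then the worst-case error probabilities of any test of $H_0$ against $H_1(\kappa)$ sum to at least $3/4$. Every estimator $\tilde T$ satisfies $\sup_{H_1(\kappa)}P(|\tilde T-T^*|\ge cT)\ge1/4$.*

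*(ii) In all cases, every estimator satisfies*

$$\sup_{H_1(\kappa)}P\big(|\tilde T-T^*|\ge c\min\{T,R(T,\kappa)\}\big)\ge1/4.$$

*Case (a) and part (ii) hold already for pure shifts.*

If $\gamma<2/(p+4)$, then $p\le\alpha_\gamma<(2+p)/(1+\gamma)$. For small $\eta$, the second condition in (b) then follows from the first. The two theorems give the following.

**Corollary.** *Suppose $\gamma<2/(p+4)$ or $\alpha=2+s$, and let $d,w,K,\Lambda$ be large enough. Up to logarithmic factors, the detection boundary is $T^{-1/\alpha}$. For small jumps, the minimax dating error is $T$ below the boundary and $R(T,\kappa)$ above it. For $\gamma=0$, the exponent is $\alpha=\max(2+s,1+p)$.*

When $\alpha>2+p/2$, the value $R(T,T^{-1/\alpha})$ is polynomially smaller than $T$. The dating error then drops by a power of $T$ as the boundary is crossed.

To prove (i), it suffices to construct one mixture of null laws that is within $1/8$ in total variation of a mixture of alternatives at each admissible $T^*$. The dating claim follows by comparing the earliest and latest admissible breaks.

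### 3.1. Random Sign Fields

**Lemma 3.** *Fix $j\le L$. There are an integer $t$ and a function $\psi:\mathbb R^t\to[0,1]$, supported in $(0,1)^t$ and equal to 1 on $[\frac1{2t+2},1-\frac1{2t+2}]^t$, with the following property. For each small $\delta$ there is an integer $N$ with $N^t\asymp\delta^{-p_j}$ such that the first $j$ layers, using width $t$, can compute*

$$\delta\sum_{a\in\mathbb Z^t}\zeta_a\psi(Nz-a-e).\tag{10}$$

*Here $z$ is any block of $t$ coordinates of $x$, the shift $e$ is arbitrary, and $\zeta_a\in\{-1,1\}$.*

*Proof.* The construction follows the lower bound in [4]. Let $i$ attain (3), and put $t=t_i$ and $\vartheta=\prod_{i<k\le j}(\beta_k\wedge1)$. Take a smooth $\psi_0$ with the stated range, support and plateau.

Layers before $i$ copy $z$. Layer $i$ computes $\delta^{1/\vartheta}\sum_a\zeta_a\psi_0(Nz-a-e)$. Its Hölder norm is at most $K$ for $N=\lfloor c\delta^{-1/(\vartheta\beta_i)}\rfloor$. Each later layer $k$ applies a node equal to $\operatorname{sign}(u)|u|^{\beta_k\wedge1}$ on $[-1,1]$. This gives (10) with $\psi=\psi_0^\vartheta$. ∎

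Call (10), with independent uniform signs, a *field* of amplitude $\delta$. Unless stated otherwise, $j=L$ and $e=0$.

A *covering field* is a sum of $t+1$ independent fields on one block, with shifts $\frac k{t+1}(1,\dots,1)$ for $0\le k\le t$. Each coordinate of a point misses the plateau for at most one shift. At every point, at least one summand therefore equals $\pm\delta$.

We repeatedly use Pinsker's inequality and $\mathrm{KL}\le\log(1+\chi^2)$. A prime denotes an independent copy of the signs.

### 3.2. Gaussian Noise: Case (a) and Part (ii)

Consider a random function $u=\mathrm{sg}\cdot u_+$, where $\mathrm{sg}$ is a sign that is constant on each cell of a grid. The function $u_+$ is deterministic, bounded by 1, and identical on all cells up to translation.

For $o_i\in\{-1,1\}$, let $Y_i+z_\tau$ be $N(o_iu(X_i),1)$, where $z_\tau$ is the standard normal $\tau$-quantile. Let $P_\circ$ be the law of one observation when its sign is drawn afresh. The likelihood ratio against $P_\circ$ is

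$$1+o_i\,\mathrm{sg}(x)\tanh\big(u_+(x)(y+z_\tau)\big).$$

The inner product of two such ratios under $P_\circ$ is

$$1+\sigma^2\langle\mathrm{sg},\mathrm{sg}'\rangle,\qquad\text{with }\sigma^2\le2\|u_+\|^2.\tag{11}$$

*Proof of case (a).* Let $j$ attain $s$, and suppose first that $j\ge2$. Take a nonzero smooth bump $B$ supported in $(1/4,3/4)^{t_j}$. For an integer $k$, use the node

$$g(z)=ck^{-\beta_j}\sum_a\xi_aB(kz-a),$$

which has $D=k^{t_j}$ independent signs on the unit cube. Let $h_1,h_2$ be fields of amplitude $1/(8k)$ computed by the first $j-1$ layers. Each has $H\asymp k^{p_{j-1}}$ signs. With $z,h_1,h_2$ on disjoint coordinate blocks, put

$$u=\sum_{\iota_1,\iota_2=\pm1}\iota_1\iota_2\,g\big(z+(\iota_1h_1+\iota_2h_2,0,\dots,0)\big).$$

Later layers copy these values, so $\pm u\in\mathcal F$.

Only the bump in the cell of $z$ contributes, and $u$ is odd in each of $h_1,h_2$. Hence $u=\mathrm{sg}\cdot u_+$, where $\mathrm{sg}$ is a product of three signs, one from each block. On a rescaled cell, $k^{\beta_j}u_+$ is a fixed nonzero function. Choose $k$ so that $\kappa\le\|u\|\lesssim\kappa$.

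Let $S_0,S_1,S_2$ be independent sums of $D,H,H$ uniform signs. For any sequence $(o_i)$, (11) shows that the mixture satisfies, relative to $P_\circ^T$,

$$1+\chi^2\le E\exp\Big(T\sigma^2\frac{S_0S_1S_2}{DH^2}\Big)\le\Big(1-\frac{T^2\sigma^4}{H(D\vee H)}\Big)^{-1/2}.$$

For the second inequality, integrate $S_0$ and use $|S_2|\le H$, or integrate $S_2$ and use $|S_0|\le D$. Then apply $Ee^{xS_1^2}\le(1-2xH)^{-1/2}$.

Since $H(D\vee H)\asymp\kappa^{-2s}$, the divergence is small under (a). If $j=1$, use a single first-layer field with $D\asymp\kappa^{-2s}$ signs; then $1+\chi^2\le\exp(T^2\sigma^4/(2D))$.

The null takes all $o_i=1$. The alternative switches to $o_i=-1$ after $T^*$. Both mixtures are close to $P_\circ^T$, which proves the claim. ∎

*Proof of part (ii).* Let $u$ be a field with $\|u\|=\kappa$ and $D\asymp\kappa^{-p}$ signs. Take $f_1=u$ and $f_2=-u$, and compare two admissible breaks at distance $r$. Even with the signs revealed, their divergence is $2r\kappa^2$. This gives the term $\kappa^{-2}$.

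For the other term, condition on the observations outside the disputed interval. They have the same joint law with the signs under both hypotheses. The signs are then independent, with means

$$\mu_a=\tanh\Big(\sum_io_iu_+(X_i)(Y_i+z_\tau)\Big),$$

where the sum covers the outside observations in cell $a$. Given the design and signs, this sum is $N(\pm v_a,v_a)$, with $v_a=\sum_iu_+(X_i)^2$. Thus $E\mu_a^2\le E\min(1,v_a+v_a^2)\le2Ev_a$, and $\sum_aE\mu_a^2\le2T\kappa^2$.

By (11) and Hoeffding's lemma, under either hypothesis the disputed observations satisfy, relative to $P_\circ^r$,

$$\log(1+\chi^2)\le\frac{r\sigma^2}D\sum_a\mu_a^2+\frac{r^2\sigma^4}{2D}.$$

The expectation is $O(rT\kappa^{4+p})$. The two hypotheses are therefore within $1/4$ in total variation for some $r\asymp\min\{T,R(T,\kappa)\}$. Under one of them, any estimator errs by at least $r/2$ with probability at least $3/8$. ∎

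In the remaining constructions, $q_0$ is a fixed positive smooth density with bounded derivatives and $\tau$-quantile zero. It equals a constant $\rho$ on $[-1,1]$.

### 3.3. Concealment in a Narrow Band: Case (b)

*Construction.* Fix an integer $m\ge p/\eta$. Let $u$ be a field with $\|u\|=\kappa$ and $D\asymp\kappa^{-p}$ signs $\xi$. Put $b=C_1\kappa^{1/(1+\gamma)}$, with $C_1$ large.

On $m$ further disjoint blocks, take covering fields of amplitude $b$, and let $h$ be their sum. Denote their signs by $\zeta$, and put $H=N^t\asymp b^{-p}$. Write $h=\sum_{k\le k_1}h^{(k)}$ as a sum of $k_1=m(t+1)$ fields. Set $f_1=h$ and $f_2=h+u$.

Let $\omega$ be a smooth probability density supported in $(-1/2,1/2)$, and define

$$q_1(y|x)=q_0(y)+\rho\sum_{k=1}^{k_1}h^{(k)}(x)\big[\omega(y-k-1)-\omega(y+k+1)\big].$$

Then $F_1(y|x)=\tau+\rho(y-h(x))$ on $[-1,1]$.

Take a smooth $\Theta$ with $\Theta(y+2)=-\Theta(y)$ and $\Theta=1$ on $[-1/2,1/2]$. Take a smooth compactly supported $\Omega$ equal to 1 on $[-k_1-1,k_1+1]$. Define

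$$F_2(y|x)=F_1(y|x)-\rho\,u(x)\,\Omega(y/b)\,\Theta\big((y-h(x))/b\big).$$

Since $|u|\le b/2$, we have $F_2(f_2(x)|x)=\tau$. The density is $q_2=q_1-\rho uZ_\zeta/b$, where

$$Z_\zeta(x,y)=b\,\partial_y\big[\Omega(y/b)\Theta((y-h(x))/b)\big].$$

The function $Z_\zeta$ is bounded, is supported in $|y|\le Cb$, and integrates to zero in $y$. The perturbation has supremum and $\gamma$-Hölder norms $O(\kappa b^{-1-\gamma})$. Assumption 2 therefore holds for large $C_1$ and small $\kappa$. The null uses $P_1$ throughout.

*Information about the baseline.* Let $\mathcal G$ record which observations have $|Y_i|\le1$, together with the values of all other observations. Its joint law with the signs is the same under both hypotheses.

The event $|Y_i|\le1$ has probability $2\rho$ regardless of the signs, and the likelihood of each other observation involves at most one sign. Given $\mathcal G$, all signs are therefore independent. The $\xi_a$ remain uniform, and $\zeta_a$ has mean $\mu_a=\tanh(\mathcal L_a/2)$, where $\mathcal L_a$ is its log-likelihood ratio.

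Given the signs, $\mathcal L_a$ is a sum of $T$ independent terms. Each is $O(b)$, is nonzero with probability at most $1/H$, and has mean $O(b^2/H)$. The second condition in (b) gives $v:=Tb^2/H\lesssim b^\eta$. Rosenthal's inequality [22] yields

$$E\mu_a^{4m}\lesssim v^{4m}+v^{2m}+vb^{4m-2}\lesssim b^{2m\eta}.$$

By Jensen's inequality, $V=H^{-1}\sum_a\mu_a^2$ then satisfies

$$H\,EV^{2m}\lesssim1.\tag{12}$$

*Information about the break.* Condition on $\mathcal G$. Under the null, the remaining observations are uniform on $[0,1]^d\times[-1,1]$. Under the alternative, those after the break have likelihood ratio $1-uZ_\zeta/b$. Two such ratios have inner product

$$1+\frac{\kappa^2}{bD}\Big(\sum_a\xi_a\xi_a'\Big)A,\qquad A=\frac1{2b}\iint Z_\zeta Z_{\zeta'}\,dx\,dy.$$

Integrating out $\xi,\xi'$ gives

$$1+\chi^2\le E\big[e^{\lambda HA^2}\mid\mathcal G\big],\qquad\lambda=\frac{T^2\kappa^4}{2b^2DH}\asymp(T\kappa^{\alpha_\gamma})^2.$$

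At each $x$, every block $r$ has a sign $\zeta_{a_r(x)}$ acting with full amplitude $b$. Flipping it moves $h(x)$ by $2b$, and so changes $Z_\zeta(x,y)$ to $-Z_\zeta(x,y)$. Hence

$$|E[Z_\zeta(x,y)\mid\mathcal G]|\lesssim\prod_{r=1}^m|\mu_{a_r(x)}|,\qquad 0\le E[A\mid\mathcal G]\lesssim V^m.$$

The variable $A$ depends on $O(H)$ independent signs, and changing one moves it by $O(1/H)$. By the bounded differences inequality [22], $A-E[A|\mathcal G]$ is sub-Gaussian with variance proxy $O(1/H)$. For small $\lambda$,

$$\log(1+\chi^2)\lesssim\lambda HV^{2m}+\lambda.$$

By (12), the Kullback–Leibler divergence between the full mixtures is $O(\lambda)$. This is small under (b). ∎

### 3.4. Concealment by Smooth Densities: Case (c)

Smooth densities cannot oscillate within a narrow band. Instead, the effect of one field is cancelled using a second field, the effect of the second using a third, and so on.

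*Construction.* Fix an integer $m\ge p/\eta$. On disjoint blocks, let $\delta h_0$ be a field and let $\delta h_1,\dots,\delta h_m$ be covering fields, all of amplitude $\delta$. Put $H=N^t\asymp\delta^{-p}$.

At fixed $x$, the $h_r$ are independent, symmetric and bounded by $t+1$. Their variances $v_r(x)$ are at most $t+1$, and are at least 1 for $r\ge1$. For a small constant $\varepsilon$, put

$$c_r=\varepsilon^{m-r},\qquad f=\delta\sum_{r=0}^mc_rh_r.$$

Define deterministic functions $a_0(x),\dots,a_{m-1}(x)$ recursively by

$$c_r=a_rc_{r+1}v_{r+1}+a_{r-1}c_{r-1}v_{r-1},\tag{13}$$

with the last term absent for $r=0$. Induction gives $|a_r|\le2\varepsilon$. Define

$$Q_m=Q_{m+1}=1,\qquad Q_r=Q_{r+1}-a_rh_rh_{r+1}Q_{r+2},\qquad Q=Q_0.$$

Equivalently, $Q$ is the sum over matchings of the path $0,1,\dots,m$ of the products of the edge weights $-a_rh_rh_{r+1}$. Thus $Q=1+O(\varepsilon)$.

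Let $\Omega$ now be smooth, supported in $[-1,1]$, and equal to 1 on $[-1/2,1/2]$. Set

$$q(y|x)=q_0(y)+\rho\,\partial_y\big\{\Omega(y)[(Q-1)y-Qf]\big\}.\tag{14}$$

For small $\varepsilon$ and $\delta$, this is a density satisfying Assumption 2. Its distribution function is $\tau+\rho Q(y-f)$ on $[-1/2,1/2]$, so its $\tau$-quantile is $f$.

Let $P_1$ use (14), and let $P_2$ use the same formulas with $-h_0$ in place of $h_0$. Choose $\delta\asymp\kappa$ so that $\|\Delta\|=\kappa$. The null uses $P_1$ throughout.

*Cancellation.* Fix $(x,y)$, and write $q=\sum_{A\subseteq\{0,\dots,m\}}q_A$ for the Hoeffding decomposition in $h_0,\dots,h_m$. The component $q_A$ depends only on $(h_r)_{r\in A}$ and has mean zero in each of these variables. We claim that

$$q_A=0\quad\text{if }\min A=r<m\text{ and }r+1\notin A.\tag{15}$$

Let $E'$ average over $h_0,\dots,h_{r-1}$ and $h_{r+1}$. Since (14) is affine in $Q$ and $Qf$, it suffices to show that neither $E'Q$ nor $E'(Qf)$ depends on $h_r$.

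Only matchings that avoid every averaged vertex contribute to $E'Q$, so $E'Q=Q_{r+2}$. If $k$ is averaged, a matching contributes to $E'(Qh_k)$ only when it covers $k$ and no other averaged vertex. The terms of $E'(Qf)$ involving $h_r$ therefore come from $k=r$, from $k=r+1$ with edge $\{r,r+1\}$, and from $k=r-1$ with edge $\{r-1,r\}$. Their sum is

$$\delta h_rQ_{r+2}\big(c_r-a_rc_{r+1}v_{r+1}-a_{r-1}c_{r-1}v_{r-1}\big),$$

which vanishes by (13). This proves (15).

*Expansion of the likelihood.* Condition on the design. Call two observations *$r$-close* if their coordinates in block $r$ are within $1/N$ in supremum norm. Only such observations can share a sign of $h_r$.

Expand the mixture likelihood as a sum of terms $E\prod_iq_{A_i}(Y_i|X_i)$. Since $h_0(x)$ is symmetric, terms with $0\notin A_i$ for all $i$ are the same under both hypotheses.

A term vanishes unless, for each $i$ and each $r\in A_i$, some other $r$-close observation $i'$ has $r\in A_{i'}$. Otherwise $h_r(X_i)$ is independent of all other variables in the product and averages it to zero.

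Consider a nonzero term with $0\in A_{i_0}$. Starting with $r_1=0$, move from $i_{k-1}$ to a different $r_k$-close observation $i_k$ with $r_k\in A_{i_k}$. If $r_k<m$, then (15) supplies a label $r_{k+1}\in A_{i_k}$ with

$$r_{k+1}\ne r_k,\qquad r_{k+1}\le r_k+1.$$

The design therefore contains a walk of $m$ steps in which consecutive labels differ.

*Such walks are rare.* The probability that one exists with all vertices distinct is at most $T(CT/H)^m$.

Otherwise, the first repeated vertex closes a cycle of length $k\in[2,m]$ whose labels are not all equal. The edges carrying any one label form a forest, and different labels involve independent coordinates. A given labelled cycle thus occurs with probability at most $(C/H)^k$.

The total variation distance between the two mixtures is consequently at most

$$T(CT/H)^m+\sum_{k=2}^m(CT/H)^k.$$

Under (c), $T/H\lesssim\kappa^\eta$. Since $m\eta\ge p$, this bound is $O(\kappa^\eta)$. The proof of Theorem 2 is complete. ∎

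## 4. Conclusion

For large enough compositional classes and bounded conditional densities, this article determines the detection boundary and the minimax dating error for a single quantile break, up to logarithmic factors. Detection is polynomially easier than estimation exactly when $s<p$. When $p>1+s$, allowing the noise to change makes detection polynomially harder than it is for a pure shift. When $p>2+s$, a polynomial loss persists for large enough width and dimension, however smooth the noise densities are.

The bounds do not match when $\gamma>2/(p+4)$ and $\alpha_\gamma>\max(2+s,p)$. When $\alpha=p$, only the dimension-free exponent is determined. The null hypothesis throughout is that the whole law is unchanged, so a rejection need not be caused by the $\tau$-quantile. Whether the joint pinball-loss estimator of [7] reaches these limits remains open.
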